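\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}

\title{A Short Convergence Proof for Over-the-Air Federated Averaging with Device Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan \emph{et al.} bounded the optimality gap of differentially private over-the-air federated averaging (DP-OTA-FedAvg) by three terms, due to device scheduling, local training, and channel noise. This paper gives a short, self-contained proof of that bound in which scheduling and local training are never separated. The noiseless update and the true gradient are weighted sums of the same local gradients, and one count of the weights that survive their subtraction controls both effects. Adding the inequalities that define smoothness and strong convexity then completes the proof. The resulting error term is never larger than the original one, and the non-convex bound follows from the same count. The gradient hypothesis is imposed on the gradients to which the original proof applies it. Examples show that the theorem fails if the original formula for this hypothesis is read literally.
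\end{abstract}

\begin{IEEEkeywords}
Federated averaging, over-the-air computation, device scheduling, optimality gap.
\end{IEEEkeywords}

\section{Introduction}

In federated averaging (FedAvg) \cite{mcmahan}, devices take several gradient steps on their own data before a base station (BS) averages their updates. Over a wireless link, the average can be formed by the superposition of simultaneous transmissions \cite{nazer}, and the receiver noise can provide differential privacy \cite{simeone}. Yan \emph{et al.} \cite{yan} studied such a system with only some of the devices scheduled. Their main theorem \cite[Theorem 1]{yan} bounds the optimality gap for a strongly convex loss, and this bound is the objective of their system design.\footnote{All statements and numbers quoted from \cite{yan} refer to the arXiv version of May 2023.}

The closest earlier analysis is that of Friedlander and Schmidt \cite{friedlander}. They proved a one-step inequality for gradient descent with an error \cite[Lemma 2.1]{friedlander}, and they bounded the error of a partial average by splitting it into sampled and unsampled terms \cite[Section 3.1]{friedlander}. This method was applied to over-the-air learning with one local step in \cite{liu,yanicc}. Ajalloeian and Stich \cite{ajalloeian} treated general biased and noisy gradients, taking a bound on the bias as a hypothesis. More recently, Asaad \emph{et al.} \cite{asaad} gave a different bound for digital transmission, with separate terms for scheduling and local training.

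For several local steps, the proof in \cite{yan} expands the change of the loss into three terms, splits the first again, and cancels one of its pieces against the second. It then inserts an intermediate average, estimates the scheduling error and the local training error separately, and recombines them. The inequality of \cite{friedlander} can replace the first half of this calculation. That substitution gives the shortest route we know from existing work, but it leaves the second half in place.

In this paper, the second half is replaced by a single count. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{yan} with one triangle inequality and one sum of two inequalities. No intermediate average or separate estimate of the two errors is needed. The same count gives the non-convex result \cite[Theorem 2]{yan}.
\item The count improves the noise-free part of the error term by a factor between one and two, and its constant is attained.
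\item We show by examples why the gradient hypothesis has to be read as we read it. We also prove the theorems for bounded accumulated gradients when each local loss has a Lipschitz gradient.
\end{itemize}
The descent step is due to \cite{friedlander}, and we reprove it in two lines. With one local step, our proof is a condensed form of the argument in \cite{friedlander,yanicc}. The count rests on the identity $|a-b|=a+b-2\min\{a,b\}$, familiar from the total variation distance. The simplification comes from applying it to all devices and all local steps at once.

\subsection{Organization}
Section \ref{sec:model} recalls the algorithm, and Section \ref{sec:conv} contains the complete proofs of both convergence theorems. Section \ref{sec:disc}, which those proofs do not use, examines the constant and the gradient hypothesis. Section \ref{sec:concl} concludes.

\section{System Model and Preliminaries}\label{sec:model}

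The devices are indexed by $\cN=\{1,\dots,N\}$, and device $k$ has a differentiable loss $L_k:\mathbb{R}^d\to\mathbb{R}$. The global loss $L=\frac1N\sum_{k\in\cN}L_k$ has a minimizer $\bm m^*$. A nonempty set $\cK\subseteq\cN$ is scheduled, and we write $p=|\cK|/N$. The norm $\|\cdot\|$ is Euclidean.

In round $i\in\{0,\dots,I-1\}$, device $k$ starts from the global model $\bm m^i$ and takes $E\ge1$ steps with learning rate $\tau>0$:
\begin{equation}\label{eq:local}
\bm w_k^{i,0}=\bm m^i,\qquad
\bm w_k^{i,\iota+1}=\bm w_k^{i,\iota}-\tau\nabla L_k(\bm w_k^{i,\iota}),\qquad
\bm g_k^i=\sum_{\iota=0}^{E-1}\nabla L_k(\bm w_k^{i,\iota}).
\end{equation}
These vectors are defined for every $k$, although only the scheduled devices compute them. After aligned over-the-air aggregation, the BS sets
\begin{equation}\label{eq:update}
\bm m^{i+1}=\bm m^i-\tau\tilde{\bm g}^i,\qquad
\tilde{\bm g}^i=\bm g^i+\frac{\bm r^i}{|\cK|\nu},\qquad
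\bm g^i=\frac1{|\cK|}\sum_{k\in\cK}\bm g_k^i .
\end{equation}
Here $\nu>0$ is the alignment coefficient. The channel noise $\bm r^i$ is Gaussian with mean zero and covariance $\sigma^2\mathbf I_d$, and it is independent of $\bm m^i$. The power and privacy budgets of \cite{yan} only restrict the choice of $\cK$, $\nu$ and $I$, and the results below hold for every choice.

The optimality gap is denoted by $\Delta_i=L(\bm m^i)-L(\bm m^*)\ge0$, and $\Ex[\Delta_0]$ is taken to be finite.

\section{Convergence Analysis of DP-OTA-FedAvg}\label{sec:conv}

Two assumptions are common to the convex and non-convex settings.

\begin{assumption}\label{as:grad}
There is $\varpi>0$ such that, in every round $i$,
\begin{equation}
\Ex\big[\|\nabla L_k(\bm w_k^{i,\iota})\|^2\big]\le\varpi^2
\end{equation}
for $k\in\cK$ and $0\le\iota<E$, and for $k\notin\cK$ and $\iota=0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
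There is $\zeta>0$ such that, for all $\bm x$ and $\bm y$,
\begin{equation}
L(\bm y)-L(\bm x)\le\langle\nabla L(\bm x),\bm y-\bm x\rangle+\frac\zeta2\|\bm y-\bm x\|^2 .
\end{equation}
\end{assumption}

\begin{remark}
Assumption 1 of \cite{yan} is worded as a bound on the expected squared norm of each gradient. In \cite[Appendix A]{yan}, step (c) of the estimate of $A_1$ applies it to exactly the gradients listed in Assumption \ref{as:grad}. The formula displayed with it is instead $\Ex[\|\bm g_k^i\|]\le\varpi$. Under that formula alone the theorem is false, as shown in Section \ref{sec:examples}, so we follow the wording and the use.
\end{remark}

\subsection{Error of the Aggregated Gradient}

Let $\theta=\nu\varpi$ be the alignment factor of \cite{yan}, and put
\begin{equation}\label{eq:Phi}
\Phi=(E+1-2p)^2+\frac{d\sigma^2}{|\cK|^2\theta^2}.
\end{equation}

\begin{lemma}\label{lem:count}
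Under Assumption \ref{as:grad}, every round satisfies $\Ex\big[\|\tilde{\bm g}^i-\nabla L(\bm m^i)\|^2\big]\le\varpi^2\Phi$.
\end{lemma}

\textit{Proof:} The vectors $\bm g^i$ and $\nabla L(\bm m^i)$ are sums of the gradients in Assumption \ref{as:grad}, with nonnegative weights totalling $E$ and $1$, respectively. The $|\cK|$ gradients with $k\in\cK$ and $\iota=0$ occur in both, with weights $1/|\cK|\ge1/N$. Subtraction therefore cancels a weight $|\cK|/N=p$ from each sum, and the triangle inequality for the norm $(\Ex\|\cdot\|^2)^{1/2}$ gives
\begin{equation}\label{eq:count}
\big(\Ex\|\bm g^i-\nabla L(\bm m^i)\|^2\big)^{1/2}\le\big[(E-p)+(1-p)\big]\varpi .
\end{equation}
This difference is a function of $\bm m^i$. The noise in \eqref{eq:update} is centered and independent of $\bm m^i$, so it only adds its own mean square, $d\sigma^2/(|\cK|\nu)^2=\varpi^2d\sigma^2/(|\cK|\theta)^2$. \hfill$\blacksquare$

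\subsection{Convex Setting}

\begin{assumption}\label{as:convex}
There is $\varrho>0$ such that, for all $\bm x$ and $\bm y$,
\begin{equation}
L(\bm y)-L(\bm x)\ge\langle\nabla L(\bm x),\bm y-\bm x\rangle+\frac\varrho2\|\bm y-\bm x\|^2 .
\end{equation}
\end{assumption}

Assumptions \ref{as:smooth} and \ref{as:convex} force $\varrho\le\zeta$, so $\eta=1-\varrho/\zeta$ lies in $[0,1)$.

\begin{theorem}\label{th:convex}
Under Assumptions \ref{as:grad}--\ref{as:convex} and with $\tau=1/\zeta$,
\begin{align}
\Ex[\Delta_I]&\le\eta^I\,\Ex[\Delta_0]+\frac{\varpi^2}{2\varrho}(1-\eta^I)\,\Phi\label{eq:sharp}\\
&\le\eta^I\,\Ex[\Delta_0]+\frac{\varpi^2}{\varrho}(1-\eta^I)
\left[4\Big(1-\frac{|\cK|}{N}\Big)^2+(E-1)^2+\frac12\frac{d\sigma^2}{|\cK|^2\theta^2}\right].\label{eq:original}
\end{align}
\end{theorem}

\textit{Proof:} Write $\bm v=\nabla L(\bm m^i)$ and $\bm z=\varrho(\bm m^i-\bm m^*)$. With $\bm x=\bm m^i$, Assumption \ref{as:smooth} at $\bm y=\bm m^{i+1}$ and Assumption \ref{as:convex} at $\bm y=\bm m^*$ read
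\begin{align}
2\zeta(\Delta_{i+1}-\Delta_i)&\le\|\tilde{\bm g}^i\|^2-2\langle\bm v,\tilde{\bm g}^i\rangle=\|\tilde{\bm g}^i-\bm v\|^2-\|\bm v\|^2,\label{eq:up}\\
2\varrho\Delta_i&\le2\langle\bm v,\bm z\rangle-\|\bm z\|^2\le\|\bm v\|^2.\label{eq:down}
\end{align}
Add them, divide by $2\zeta=2\varrho/(1-\eta)$, and apply Lemma \ref{lem:count}:
\begin{equation}
\Ex[\Delta_{i+1}]\le\eta\,\Ex[\Delta_i]+(1-\eta)\frac{\varpi^2\Phi}{2\varrho}.
\end{equation}
Iterating gives \eqref{eq:sharp}. Then \eqref{eq:original} follows from $(a+b)^2\le2a^2+2b^2$ with $a=2(1-p)$ and $b=E-1$. \hfill$\blacksquare$

Inequality \eqref{eq:original} is \cite[Theorem 1]{yan} with its original constants. Its separate scheduling and local training terms appear only in the last step, which loses a factor of two on their sum when $E=1$ or $\cK=\cN$. Strong convexity enters only through the Polyak--\L ojasiewicz inequality \eqref{eq:down}, so that inequality may be assumed in its place.

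\subsection{Non-Convex Setting}

Without Assumption \ref{as:convex}, the same count bounds the average squared gradient.

\begin{theorem}\label{th:nonconvex}
Under Assumptions \ref{as:grad} and \ref{as:smooth} and with $\tau\le1/\zeta$,
\begin{equation}
\begin{aligned}
\frac1I\sum_{i=0}^{I-1}\Ex\big[\|\nabla L(\bm m^i)\|^2\big]
&\le\frac{2\,\Ex[\Delta_0]}{\tau I}+\varpi^2\Phi\\
&\le\frac{2\,\Ex[\Delta_0]}{\tau I}+\varpi^2\left[8(1-p)^2+2(E-1)^2+\frac{d\sigma^2}{|\cK|^2\theta^2}\right].
\end{aligned}
\end{equation}
\end{theorem}

\textit{Proof:} Assumption \ref{as:smooth} remains true with $1/\tau$ in place of $\zeta$, and hence so does \eqref{eq:up}. Sum it over $i$, discard $\Delta_I\ge0$, take expectations, and apply Lemma \ref{lem:count}. The second inequality follows as in Theorem \ref{th:convex}. \hfill$\blacksquare$

The second bound is \cite[Theorem 2]{yan}, whose original proof takes $\tau=1/\zeta$.

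\section{Sharpness and the Gradient Assumption}\label{sec:disc}

\subsection{Sharpness of the Count}

The factor $\Phi$ in \eqref{eq:sharp} cannot be lowered uniformly over the losses when some device is unscheduled.

\begin{lemma}\label{lem:tight}
For every nonempty $\cK\ne\cN$ and all $E$, $d$, $\sigma$, $\nu$, $\varpi$, $\zeta$, there are losses and an initial model satisfying Assumptions \ref{as:grad}--\ref{as:convex}, with $\varrho=\zeta$ and $I=1$, for which \eqref{eq:sharp} is an equality.
\end{lemma}

\textit{Proof:} See Appendix \ref{app:tight}. \hfill$\blacksquare$

\subsection{Weaker Readings of the Gradient Assumption}\label{sec:examples}

Assumption \ref{as:grad} concerns individual gradients, covers unscheduled devices, and bounds second moments. Each of these features is needed for \eqref{eq:original}. In the three examples below, $d=1$, $N=2$ and $L(x)=x^2/2$. Thus $\zeta=\varrho=\tau=1$ and $\eta=0$, and the right side of \eqref{eq:original} does not depend on $m^0$.

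\subsubsection{Accumulated gradients}
Take $L_1(x)=x^2$, $L_2=0$, $\cK=\cN$ and $E=2$. Device 1 moves from $m^i$ to $-m^i$ and back, so $g_1^i=g_2^i=0$. The bound $|g_k^i|\le\varpi$ therefore holds surely. However, $m^I$ is $m^0$ plus centered noise. Hence $\Ex[\Delta_I]\ge(m^0)^2/2$, which violates \eqref{eq:original} for large $m^0$.

\subsubsection{Scheduled devices only}
Keep these losses and take $\cK=\{2\}$. Every gradient computed by the scheduled device is zero, and \eqref{eq:original} fails in the same way.

\subsubsection{First moments}
Take $L_1(x)=x^2/2+x^5/15$ and $L_2(x)=x^2/2-x^5/15$, with $\cK=\{1\}$, $E=1$, $I=2$, $m^0=0$, $\sigma=\nu=1$ and $\varpi=2$. The update is $m^{i+1}=-(m^i)^4/3-r^i$, so $m^1$ is standard Gaussian. Its fourth and eighth moments are $3$ and $105$. It follows that $\Ex|L_k'(m^i)|\le2$ for both devices and both rounds. Yet $\Ex[\Delta_2]=\frac12\big(\frac{105}{9}+1\big)=\frac{19}{3}$, whereas the right side of \eqref{eq:original} is $\frac92$.

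\subsection{Bounded Accumulated Gradients}

In the first example, $L_1$ is less smooth than $L$. Once this is excluded, it suffices to bound the accumulated gradients of all devices, and the error even stays bounded as $E$ grows.

\begin{lemma}\label{lem:acc}
Suppose that every $\nabla L_k$ is $\zeta$-Lipschitz, that $\tau\le1/\zeta$, and that $\Ex[\|\bm g_k^i\|^2]\le\varpi^2$ for all $k\in\cN$ and all rounds $i$. Then Lemma \ref{lem:count} and Theorems \ref{th:convex} and \ref{th:nonconvex} hold without Assumption \ref{as:grad}. Moreover, $E+1-2p$ in \eqref{eq:Phi} may be lowered to $2(1-p)+\sqrt{2-2/E}$.
\end{lemma}

\textit{Proof:} See Appendix \ref{app:acc}. \hfill$\blacksquare$

\section{Conclusion}\label{sec:concl}

This paper has reduced the convergence theorems of \cite{yan} to a count of weights. The noiseless update has weight $E$, the true gradient has weight $1$, and they share a weight $|\cK|/N$. Together with the standard descent step, this count yields both the convex and the non-convex bounds, with constants at least as good as the original ones.

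\appendices

\section{Proof of Lemma \ref{lem:tight}}\label{app:tight}

Fix a unit vector $\bm u$, start from $\bm m^0=\bm 0$, and set
\begin{equation}
L_k(\bm x)=
\begin{cases}
\varpi\langle\bm u,\bm x\rangle,&k\in\cK,\\[2pt]
-\varpi\langle\bm u,\bm x\rangle+\dfrac{\zeta\|\bm x\|^2}{2(1-p)},&k\notin\cK.
\end{cases}
\end{equation}
Every gradient in Assumption \ref{as:grad} equals $\pm\varpi\bm u$. The global loss is $L(\bm x)=(2p-1)\varpi\langle\bm u,\bm x\rangle+\frac\zeta2\|\bm x\|^2$, so $\varrho=\zeta$, $\eta=0$ and $\bm m^*=-(2p-1)\varpi\bm u/\zeta$. Since $\bm g^0=E\varpi\bm u$,
\begin{equation}
\Ex[\Delta_1]=\frac\zeta2\,\Ex\|\bm m^1-\bm m^*\|^2
=\frac1{2\zeta}\,\Ex\Big\|(E+1-2p)\varpi\bm u+\frac{\bm r^0}{|\cK|\nu}\Big\|^2
=\frac{\varpi^2\Phi}{2\varrho}.
\end{equation}

\section{Proof of Lemma \ref{lem:acc}}\label{app:acc}

Fix $i$ and $k$, and write $\bm a_\iota=\nabla L_k(\bm w_k^{i,\iota})$ and $\bm s=\bm g_k^i$. Integrating $\nabla L_k$ along a segment and using $\zeta\le1/\tau$ gives
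\begin{equation}
\big|L_k(\bm y)-L_k(\bm x)-\langle\nabla L_k(\bm x),\bm y-\bm x\rangle\big|\le\frac{\|\bm y-\bm x\|^2}{2\tau}.
\end{equation}
Apply the resulting upper bound on $L_k(\bm y)$ to each local step, and the lower bound to the whole displacement $-\tau\bm s$. This yields
\begin{equation}
\sum_{\iota=0}^{E-1}\|\bm a_\iota\|^2
\le\frac2\tau\big[L_k(\bm w_k^{i,0})-L_k(\bm w_k^{i,E})\big]
\le2\langle\bm a_0,\bm s\rangle+\|\bm s\|^2,
\end{equation}
which rearranges to $\|\bm s-\bm a_0\|^2+\sum_{\iota=1}^{E-1}\|\bm a_\iota\|^2\le2\|\bm s\|^2$. By the Cauchy--Schwarz inequality, $\|\bm s-\bm a_0\|^2\le(E-1)\sum_{\iota=1}^{E-1}\|\bm a_\iota\|^2$. Combining the two gives
\begin{equation}\label{eq:first}
\|\bm g_k^i-\nabla L_k(\bm m^i)\|^2\le(2-2/E)\,\|\bm g_k^i\|^2 .
\end{equation}
Now write
\begin{equation}
\bm g^i-\nabla L(\bm m^i)
=\Big(\bm g^i-\frac1N\sum_{k\in\cN}\bm g_k^i\Big)
+\frac1N\sum_{k\in\cN}\big(\bm g_k^i-\nabla L_k(\bm m^i)\big).
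\end{equation}
The first term is a difference of two averages of the $\bm g_k^i$ that share a weight $p$, so its root mean square is at most $2(1-p)\varpi$. By \eqref{eq:first}, that of the second term is at most $\sqrt{2-2/E}\,\varpi$. Since $\sqrt{2-2/E}\le E-1$ for every integer $E\ge1$, this proves \eqref{eq:count} with the stated constant. Assumption \ref{as:grad} was used in Section \ref{sec:conv} only to obtain \eqref{eq:count}, so the remaining steps are unchanged.

\begin{thebibliography}{9}

\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017, pp. 1273--1282.

\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, pp. 3498--3516, 2007.

\bibitem{simeone} D. Liu and O. Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 1, pp. 170--185, 2021.

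\bibitem{yan} N. Yan, K. Wang, C. Pan, K. K. Chai, F. Shu, and J. Wang, ``Over-the-air federated averaging with limited power and privacy budgets,'' arXiv:2305.03547, 2023. Journal version: \emph{IEEE Trans. Commun.}, vol. 72, no. 4, pp. 1998--2013.

\bibitem{friedlander} M. P. Friedlander and M. Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol. 34, no. 3, pp. A1380--A1405, 2012.

\bibitem{liu} H. Liu, X. Yuan, and Y.-J. A. Zhang, ``Reconfigurable intelligent surface enabled federated learning: A unified communication-learning design approach,'' arXiv:2011.10282, 2020.

\bibitem{yanicc} N. Yan, K. Wang, C. Pan, and K. K. Chai, ``Device scheduling for over-the-air federated learning with differential privacy,'' arXiv:2210.17181, 2022.

\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

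\bibitem{asaad} S. Asaad, H. Tabassum, and P. Wang, ``Pinching antennas-assisted low-latency federated learning over multi-user wireless networks,'' arXiv:2603.08595, 2026.

\end{thebibliography}
\end{document}
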